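# How Large Can the Weight of FedCET Be? Stability Thresholds on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated learning algorithm FedCET removes client drift while exchanging one vector every $\tau$ local steps. A single weight $c$ controls both its model averaging and its drift correction, and the original analysis requires $c<\mu/8$ for $\mu$-strongly convex, $L$-smooth losses. We ask how large $c$ can be. For heterogeneous quadratics we find the exact region: convergence is guaranteed if and only if the learning rate satisfies $\alpha<2/L$ and $c\alpha\le 4/(\tau+2)$. For general losses this criterion is false. For every $\varepsilon>1$ and all large $\tau$, two clients in dimension four can cycle forever with $\alpha=1/L$ and $c\alpha=\varepsilon/\tau$. The order $1/\tau$ is nevertheless correct: $\alpha\le1/L$ and $c\alpha\le1/(7(\tau+2))$ always give linear convergence. For $\alpha=1/L$, our rate is tight up to a constant in the exponent.

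**Index Terms.** Federated learning, local updates, stability threshold, linear convergence.

## I. Introduction

Federated learning saves communication by letting clients take several gradient steps between exchanges with a server [2]. When the clients hold different data, these steps pull their models toward different minimizers, and a correction is needed to reach the common optimum. SCAFFOLD [3] and FedLin [4] transmit a second vector for this purpose.

In [1], Liu and Wang propose FedCET, which transmits one vector. It runs the recursion of NIDS [5] but mixes only every $\tau$ steps, moving each model a fraction $c\alpha$ of the way to the average. They prove linear convergence for $c\le\mu/(2\mu\alpha+8)$ and a learning rate that decreases with $\tau$ and with $\kappa=L/\mu$. The restriction on $c$ is costly: by itself it forces a number of rounds proportional to $\kappa$ (Corollary 2). It is therefore natural to ask which weights are actually safe.

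Partial information is available. In [6], NIDS, which is the case $\tau=1$, is shown to converge for $\alpha<2/L$ and $c\alpha<4/3$. In [7, Remark 2], it is reported that skipping communication in this recursion often causes divergence in simulations. In [8], which is the closest work, a decentralized version is analyzed for nonconvex losses with mixing weight below $2/(\tau+3)$. That analysis solves the gradient-free recursion for $c\alpha<4/(\tau+3)$ and treats the gradients as a perturbation, which requires $\alpha=O(1/(\tau^2L))$.

Local exact diffusion [7] and the randomized method ProxSkip [9] avoid the question. They scale down the correction separately from the averaging, and ProxSkip attains $O(\sqrt\kappa)$ rounds per digit of accuracy in this way. FedCET uses one number for both tasks, so a small correction leaves almost no averaging to damp oscillations.

In this paper, we determine the exact stability region of FedCET on quadratics. We show that for general losses and $\alpha\le 1/L$ the largest safe value of $c\alpha$ is $\Theta(1/\tau)$, independently of $\mu$. We also show that quadratics overestimate this value by a factor of at least $4-o(1)$. This separation is caused by the local steps, since it is absent for $\tau=1$.

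The convergence proof uses a noncausal multiplier in the tradition of Zames and Falb [10], the homotopy argument of [11], and exponential weights as in [12]. The counterexample follows the idea of interpolating a rotation-symmetric cycle, used for the heavy-ball method in [13]. The new ingredients are an inequality that compares a whole round with a moving point, a filter that makes it exact on the slow oscillations, and the particular cycle.

## II. Preliminaries

### A. Notations

The space $\mathbb R^{N\times n}$ carries the Frobenius inner product and norm. The matrix $P=\mathbf I-\frac1N\mathbf 1\mathbf 1^{\mathsf T}$ removes the client average. For a sequence $Z$, we write $\|Z\|_2^2=\sum_k\|Z_k\|^2$. The convex conjugate of $h$ is $h^*$, and $\mathrm i$ is the imaginary unit. The letter $C$ denotes absolute constants that may change between lines. Symbols introduced in an appendix are local to it.

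### B. Problem Settings

The $N$ clients seek the minimizer $x^*\in\mathbb R^n$ of $\frac1N\sum_if_i$ under the assumptions of [1].

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex, with $\mu>0$.

The matrices $x(t)$ and $\nabla f(x(t))$ have the local models and local gradients as rows. Every row of $\mathbf x^*$ equals $x^*$, and $\mathbf d^*=-\nabla f(\mathbf x^*)$. We say that FedCET *converges* if $x(t)\to\mathbf x^*$ for every initial point.

## III. Main Results

### A. Algorithm Description

Put $\theta=c\alpha$ and $\varepsilon=\tau\theta$. Let $\theta_t=\theta$ when $\tau$ divides $t$, and $\theta_t=0$ otherwise. FedCET starts from any $x(-2)$, sets $x(-1)=x(-2)-\alpha\nabla f(x(-2))$, and iterates

$$x(t+1)=(\mathbf I-\theta_{t+1}P)\{2x(t)-x(t-1)-\alpha\nabla f(x(t))+\alpha\nabla f(x(t-1))\}.$$

Define $d(t)=(x(t-1)-x(t))/\alpha-\nabla f(x(t-1))$. As in [1, Lemma 1], the iteration is equivalent to

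$$\begin{aligned}\alpha d(t+1)&=\alpha d(t)+\theta_{t+1}P\{x(t)-\alpha\nabla f(x(t))-\alpha d(t)\},\\ x(t+1)&=x(t)-\alpha\nabla f(x(t))-\alpha d(t+1),\end{aligned}\tag{1}$$

with $d(-1)=0$. In particular $Pd(t)=d(t)$, and convergence of $x(t)$ implies convergence of $d(t)$. We measure the error by

$$E_k=\|x(k\tau)-\mathbf x^*\|^2+\tau^2\alpha^2\|d(k\tau)-\mathbf d^*\|^2,$$

and call $\limsup_kE_k^{1/(2k)}$ the *contraction factor*.

### B. Convergence Analysis

The first lemma lets us ignore the initialization rule when building examples.

**Lemma 1.** *Let $(x(t),d(t))_{t\ge-2}$ solve (1) with $Pd(t)=d(t)$. After linear terms with sum zero are added to the losses, $x(t)$ is a run of FedCET.*

*Proof.* Add $\langle d_i(-1),\cdot\rangle$ to $f_i$ and subtract $d(-1)$ from every $d(t)$. This preserves (1) and makes $d(-1)=0$. ∎

The second lemma describes the simplest examples.

**Lemma 2.** *Suppose that all losses are scalar quadratics with the same curvature $(1-r)/\alpha$. Put $A=r^\tau$ and $S=\sum_{j=0}^{\tau-1}r^j$. In each round, the error of the average is multiplied by $A$. The remaining components evolve with characteristic polynomial*

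$$\chi(\lambda)=\lambda^2-\{1+(1-\theta)A-\theta S\}\lambda+(1-\theta)A.\tag{2}$$

*Proof.* Write $z=x-\mathbf x^*$ and $u=\alpha(d-\mathbf d^*)$. By (1), one round is

$$y=Az-Su,\qquad z^+=y-\theta Py,\qquad u^+=u+\theta Py.\tag{3}$$

Take the client average, and then compute the trace and determinant on the range of $P$. ∎

For general losses we rewrite the local steps as proximal steps. Put

$$u(t)=\alpha(d(t)-\mathbf d^*),\quad \xi(t)=x(t)-\mathbf x^*+u(t),\quad \zeta_k=\xi(k\tau),\quad w_k=\tau u(k\tau).$$

Then $E_k$ and $\|\zeta_k\|^2+\|w_k\|^2$ agree within a factor of $3$. Let

$$h(y)=\alpha\sum_i\{f_i(x^*+y_i)-f_i(x^*)-\langle\nabla f_i(x^*),y_i\rangle\},\qquad T(y)=y-\nabla h(y).$$

**Lemma 3.** *System (1) is equivalent to*

$$\xi(t+1)=T(\xi(t)-w_k/\tau)\quad(k\tau\le t<k\tau+\tau),\qquad w_{k+1}=(1-\theta)w_k+\varepsilon P\zeta_{k+1}.\tag{4}$$

*If $\alpha L\le1$, then $T$ is the proximal map of a closed $\alpha\mu$-strongly convex function $\psi$ with $\min\psi=\psi(0)=0$. That is, $y-T(y)\in\partial\psi(T(y))$.*

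*Proof.* The second line of (1) says $\xi(t+1)=T(\xi(t)-u(t))$. The first says $u(t+1)=u(t)+\theta_{t+1}P(\xi(t+1)-u(t))$. Since $Pu=u$, this is (4).

If $\alpha L\le1$, then $h$ is $1$-smooth and $\alpha\mu$-strongly convex. Hence $h^*-\frac12\|\cdot\|^2$ is convex and $1/(\alpha\mu)$-smooth, with minimum $0$ at $0$. Let $\psi$ be its conjugate, which may take the value $+\infty$. For $g=\nabla h(y)$ we have $\nabla\psi^*(g)=y-g=T(y)$, so $g\in\partial\psi(T(y))$. ∎

The next lemma compares a round with a point moving along a line. For five matrices, define the quadratic form

$$q(\zeta,\zeta',w,a,b)=\langle v+w,m-a\rangle+\tfrac12\langle b+w,v-b\rangle,\qquad v=\zeta'-\zeta,\quad m=\tfrac12(\zeta+\zeta').$$

**Lemma 4.** *Let $\alpha L\le1$, and let $\zeta'$ result from $\tau$ applications of $\xi\mapsto T(\xi-w/\tau)$ to $\zeta$. Put $s_t=\frac{2t-1}{\tau}-\frac12$. For all $a$ and $b$,*

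$$q(\zeta,\zeta',w,a,b)\le\sum_{t=1}^\tau\psi(a+s_tb)-\tau\psi(\zeta').\tag{5}$$

*Proof.* Denote the iterates by $\xi_0,\dots,\xi_\tau$. Put $p_t=\xi_t-\xi_{t-1}$ and $\phi=\psi+\langle w/\tau,\cdot\rangle$. Then $-p_t\in\partial\phi(\xi_t)$, so $\phi(\xi_{t-1})\ge\phi(\xi_t)+\|p_t\|^2$ for $t\ge2$. Summation gives

$$\sum_t\phi(\xi_t)\ge\tau\phi(\zeta')+\sum_t(t-1)\|p_t\|^2.$$

We also have $\phi(a+s_tb)\ge\phi(\xi_t)+\langle p_t,\xi_t-a-s_tb\rangle$ and $\sum_t\langle p_t,\xi_t\rangle=\langle v,m\rangle+\frac12\sum_t\|p_t\|^2$. Combining these and using $\sum_t(t-\frac12)=\tau^2/2$ yields

$$\sum_t\phi(a+s_tb)-\tau\phi(\zeta')\ge\langle v,m-a\rangle+\tfrac12\langle b,v-b\rangle+\sum_t(t-\tfrac12)\|p_t-b/\tau\|^2.$$

Drop the last sum. The $s_t$ have mean $\frac12$ and $\zeta'=m+v/2$, so expanding $\phi$ gives (5). ∎

We can now state the results. The first allows the clients to have different, noncommuting Hessians.

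**Theorem 1.** *Fix $\tau\ge1$ and $L,\alpha,c>0$. FedCET converges for all $L$-smooth, strongly convex quadratic losses if and only if*

$$\alpha L<2\qquad\text{and}\qquad c\alpha\le\frac4{\tau+2}.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *There are absolute constants $C,\eta_0>0$ with the following property. Let Assumptions 1 and 2 hold, let $0<\alpha\le1/L$, and let*

$$0<c\alpha\le\frac1{7(\tau+2)}.$$

*Then FedCET converges. With $\rho=\min\{\tau\mu\alpha,c\alpha\}$, we have $E_k\le C\rho^{-3}e^{-\eta_0\rho k}E_0$ for all $k\ge0$.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *Fix $\varepsilon>1$. For every sufficiently large $\tau$, there are two losses on $\mathbb R^4$ satisfying Assumptions 1 and 2 with $\kappa=\tau^2+1$ for which FedCET, with $\alpha=1/L$ and $c\alpha=\varepsilon/\tau$, has a run of period $6\tau$. Along this run, neither the local models nor their average converges.*

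*Proof.* See Appendix C. ∎

Let $\theta^*(\tau)$ be the supremum of the numbers $\bar\theta$ such that FedCET converges on every problem satisfying Assumptions 1 and 2 whenever $\alpha\le1/L$ and $c\alpha\le\bar\theta$. The three theorems give the answer to our question.

**Corollary 1.** *For every $\tau$,*

$$\frac1{7(\tau+2)}\le\theta^*(\tau)\le\frac4{\tau+2},\qquad\text{and}\qquad\limsup_{\tau\to\infty}\tau\theta^*(\tau)\le1.$$

The weight also limits the speed of convergence.

**Corollary 2.** *Let $\kappa\ge2$.*

1. *If $c\le\mu/8$, the worst-case contraction factor is at least $1-1/(4\kappa)$ for every $\tau$ and every $\alpha<2/L$.*
2. *If $\alpha=1/L$ and $c\alpha\le1/(7(\tau+2))$, it equals $\exp(-\Theta(\min\{\tau/\kappa,c\alpha\}))$.*
3. *With $\alpha=1/L$, $\tau=\lceil\sqrt\kappa\rceil$ and $c=L/(7(\tau+2))$, we have $E_k\le\delta E_0$ after $O(\sqrt\kappa\log(\kappa/\delta))$ rounds, for any $\delta\in(0,1)$.*

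*Proof.* Apply Lemmas 1 and 2 with curvature $L$. Since $A+S=\sum_{j=0}^\tau r^j>0$, the roots of (2) satisfy

$$\frac1{1-\lambda_1}+\frac1{1-\lambda_2}=\frac{\chi'(1)}{\chi(1)}=\frac{1-A+\theta(A+S)}{\theta S}\ge\frac Lc.$$

Thus one root lies within $2c/L$ of $1$, which proves the first claim.

For $\alpha=1/L$, curvature $L$ gives the root $1-\theta\ge e^{-2\theta}$, and curvature $\mu$ gives $A\ge e^{-2\tau/\kappa}$. The upper bounds in the last two claims follow from Theorem 2. ∎

**Remark 1.** The proof in [1] uses a positive definite quadratic function of the error that decreases in every round, for all admissible losses. No such function can prove Theorem 2.

To see this, fix $\varepsilon=2-2\cos\omega\in(0,1/7)$, with $\omega\in(0,\pi)$ and $\pi/\omega\notin\mathbb Z$, and let $\tau\to\infty$. On the range of $P$, a round with scalar curvature $1/(\alpha\tau^2)$ tends to the map $\zeta^+=\zeta-w$, $w^+=w+\varepsilon\zeta^+$. Starting from $\zeta_0=0$, this map gives $w_k=w_0\cos((k+\frac12)\omega)/\cos\frac\omega2$. Hence $|w_k|>|w_0|$ at $k=\lfloor\pi/\omega\rfloor$. One round with curvature $1/\alpha$ then resets $\zeta$ to $0$ and multiplies $w$ by $1-\theta\to1$. Switching between two admissible losses therefore causes divergence. A proof of Theorem 2 must use the fact that different rounds see the same losses.

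## IV. Numerical Evaluations

The following values are computed from (2), not from simulations.

The test problem of [1] has $\mu=L=4$ and $\tau=2$. The parameter rule of [1], with its largest weight, gives $\alpha L\approx0.059$, $c\alpha\approx0.0072$ and a contraction factor of about $0.94$. Theorem 1 permits $\alpha L=c\alpha=1$. Then $A=0$ and $\chi(\lambda)=\lambda^2$, so the exact solution is reached within two rounds.

For an ill-conditioned example, give every client the Hessian $\operatorname{diag}(\mu,L)$ with $\kappa=10^4$. Any $c\le\mu/8$ gives a factor of at least $1-1/40000$. The choice $\alpha=1/L$, $\tau=50$, $c\alpha=1/364$ is covered by Theorem 2 and gives the factor $1-1/364$.

## V. Conclusions

The safe weight of FedCET is governed by the communication period and not by strong convexity. The threshold for $c\alpha$ is exactly $4/(\tau+2)$ on quadratics. On general losses it has the same order but, for large $\tau$, a strictly smaller constant. We have not determined that constant, which lies asymptotically between $1/7$ and $1$. Nonquadratic losses with $1/L<\alpha<2/L$ and $\tau\ge2$ are also not covered.

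## Appendix A: Proof of Theorem 1

*Necessity.* With identical losses $Lx^2/2$ and identical initial points, FedCET is gradient descent. Hence $\alpha L<2$ is necessary.

In Lemma 2, $\chi(-1)=2(1+A)-\theta(2A+S)$ tends to $4-\theta(\tau+2)$ as $r\uparrow1$. If $\theta>4/(\tau+2)$, a small positive curvature therefore gives a root below $-1$. The corresponding solution extends to negative times, and Lemma 1 turns it into a divergent run.

*Sufficiency.* Let $H$ be $\alpha$ times the block diagonal operator of Hessians. Its spectrum lies in $(0,2)$. A round is given by (3), on the space $Pu=u$, with $A=(\mathbf I-H)^\tau$ and $S=H^{-1}(\mathbf I-A)$.

For $H=\mathbf I$ the eigenvalues are $0$ and $1-\theta$, which lie in the open unit disc. The admissible operators $H$ form a convex set. By continuity of eigenvalues, it suffices to exclude an eigenvalue $\lambda=e^{\mathrm i\omega}$, $0\le\omega\le\pi$, for every admissible $H$.

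Suppose that $(z,u)$ is a complex eigenvector, and put $g=\theta Py$. Then $\lambda z=y-g$ and $(\lambda-1)u=g$.

If $\lambda=1$, then $y=z$, $Pz=0$ and $Hz=-u$. Hence $\langle z,Hz\rangle=0$, and $(z,u)=0$.

If $\lambda\ne1$, elimination of $z$ and $u$ gives $y=-F(\mathbf I-H)g$, where

$$F(r)=\frac1{1-r}\left\{\frac1{\lambda-1}-\frac{r^{\tau+1}}{\lambda-r^\tau}\right\}.$$

Here $g\ne0$, since otherwise the eigenvector vanishes. As $\langle g,y\rangle=\|g\|^2/\theta$ and $H$ is symmetric, $-1/\theta$ is a convex combination of values $F(r)$ with $|r|<1$.

Define the real-linear functional $J(z)=\operatorname{Re}z-\frac\tau2\cot\frac\omega2\operatorname{Im}z$. We claim that

$$J(F(r))>-\frac{\tau+2}4\qquad(|r|<1).\tag{6}$$

This implies $\theta>4/(\tau+2)$, which is the required contradiction.

To prove (6), put $p=\cot^2\frac\omega2$ and now let $A=r^\tau$ be scalar. Direct calculation gives

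$$J\Big(\frac1{\lambda-1}\Big)=\frac{\tau p-2}4,\qquad J\Big(\frac1{\lambda-A}\Big)=j(p):=\frac{(\tau+1-A)p-(1+A)}{(1-A)^2p+(1+A)^2}.$$

Thus (6) is equivalent to

$$4rA\,j(p)<\tau p+\tau-r(\tau+2).\tag{7}$$

On $p\ge0$, the function $j$ is concave and increases from $-1/(1+A)$ toward $(\tau+1-A)/(1-A)^2$.

Suppose first that $r<0$. If $A>0$, the left side of (7) is at most $4|r|A/(1+A)\le2|r|$. If $A<0$, it is at most

$$|r|\frac{4|A|}{(1+|A|)^2}(\tau+1+|A|)\le|r|(\tau+2).$$

In both cases (7) holds.

Now suppose that $0\le r<1$, and put $t=(1-A)/(1+A)$. Subadditivity of $\tanh$ gives $t\le\tau(1-r)/(1+r)$, so $2rt<\tau(1-r)$. The tangent to $j$ at $0$ has slope $(\tau+2t)/(1+A)^2$. Using $4A\le(1+A)^2$, we obtain

$$4rA\,j(p)\le-2r+2rt+pr(\tau+2t)<-2r+\tau(1-r)+\tau p.$$

This is (7). ∎

## Appendix B: Proof of Theorem 2

We apply Lemma 4 with $a$ and $b$ built from past and future values of $\zeta_k$. Convexity makes the sum of the right sides negative, while Fourier analysis makes the sum of the left sides positive, up to controlled errors.

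For $\omega\in[0,\pi]$, write $s=2\sin\frac\omega2$ and $\Gamma=\cos\frac\omega2$. Put $\sigma^2=3/20$.

**Lemma 5.** *There is a fixed series $D(\omega)=\sum_{j\ge1}e_j\sin((j-\frac12)\omega)$ with $\sum_jj|e_j|<\infty$ and $\frac32\sum_j|e_j|\le0.95$ such that*

- *$D=s$ when $s^2\le1/7$;*
- *$1/(7s)\le D\le s$ when $s^2\ge1/7$;*
- *$D=\sigma^2/s$ when $s^2\ge1/5$.*

*Proof.* Start with $D=\min\{s,\sigma^2/s\}$, and let $\Gamma_0=\sqrt{1-\sigma^2/4}$. Since $ds=\Gamma\,d\omega$,

$$\int_0^\pi D^2d\omega\le\sigma^3\Big(\frac1{3\Gamma_0}+\Gamma_0\Big)\le\frac43\sigma^3,\qquad\int_0^\pi(D')^2d\omega\le\sigma+\int_\sigma^\infty\frac{\sigma^4}{s^4}ds=\frac43\sigma.$$

We use the classical Carlson–Landau argument. For $t>0$, we have $\sum_{j\ge1}t/(t^2+(j-\frac12)^2)=\frac\pi2\tanh\pi t\le\frac\pi2$. The Cauchy–Schwarz inequality and Parseval's identity then give

$$\Big(\sum_j|e_j|\Big)^2\le\frac\pi2\sum_j\Big(t+\frac{(j-\frac12)^2}t\Big)e_j^2=t\int_0^\pi D^2+\frac1t\int_0^\pi(D')^2.$$

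At $t=1/\sigma$ the right side is at most $2/5$, and $\frac32\sqrt{2/5}<0.95$.

Now smooth the corner at $s=\sigma$ from below, in a small neighborhood. This preserves the three listed properties and changes both integrals arbitrarily little. The resulting function extends smoothly by $D(-\omega)=-D(\omega)$ and $D(2\pi-\omega)=D(\omega)$, so its coefficients decay faster than any power. ∎

Define $B_j=e_j/2$ and $B_{1-j}=-e_j/2$ for $j\ge1$. Put $A_j=\frac32|B_j|$ for $j\in\mathbb Z$. Since $|s_t|\le\frac32$,

$$A_j+s_tB_j\ge0,\qquad\sum_j(A_j+s_tB_j)\le0.95.\tag{8}$$

**Lemma 6.** *Let $\theta\le1/(7(\tau+2))$ and $\vartheta\in[\theta/2,\theta]$. Let $Z$ and $W$ be square-summable sequences on $\mathbb Z$ with $W_k=(1-\vartheta)W_{k-1}+\varepsilon PZ_k$. Put*

$$Y_k=\Big(Z_k,\ Z_{k+1},\ W_k,\ \sum_jA_jZ_{k+j},\ \sum_jB_jZ_{k+j}\Big).$$

*Then $\sum_{k\in\mathbb Z}q(Y_k)\ge\|W\|_2^2/(400\tau)$.*

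*Proof.* By Parseval's identity, it suffices to consider $Z_k=e^{\mathrm ik\omega}$, $0\le\omega\le\pi$, in each eigenspace of $P$. After the common phase $e^{\mathrm i(k+1/2)\omega}$ is removed, the quantities in $q$ are

$$v=\mathrm is,\qquad m=\Gamma,\qquad b=\mathrm iD,\qquad a=\hat A\in[-0.95,0.95].$$

On the kernel of $P$ we have $w=0$, and the symbol of $q$ is $\frac12D(s-D)\ge0$.

On the range of $P$ we have $w=\varepsilon/(\vartheta\Gamma+\mathrm i(1-\frac\vartheta2)s)$. Put $G=\vartheta|w|^2/\varepsilon$, so that $\operatorname{Re}w=G\Gamma$. The symbol is

$$Q=G\,\Gamma(\Gamma-\hat A)+\tfrac12(s-D)(D+\operatorname{Im}w).\tag{9}$$

Moreover,

$$-s\operatorname{Im}w\le\frac{\tau\theta}{1-\theta/2}\le(\tau+1)\theta\le\frac17-\theta.$$

By Lemma 5, the second term of (9) is therefore nonnegative. If $\Gamma\ge0.96$, the first term is at least $G/200$.

If $\Gamma<0.96$, then $s^2>0.3$. The second term is at least

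$$\tfrac12(1-\sigma^2/s^2)(\sigma^2-\tfrac17+\theta)\ge\theta/4.$$

Also $(1-\frac\vartheta2)^2s^2\ge\frac14$, so $G\le4\varepsilon\theta\le4\theta/7$. The first term is at least $-G/4$, and hence $Q\ge3G/16$.

In both cases $Q\ge G/200\ge|w|^2/(400\tau)$. ∎

*A conditional estimate.* Put $\eta=\eta_0\rho$ and $\gamma=1+\eta$, where $\eta_0\le1/100$ is chosen below. Write $\mathcal E_k=\|\zeta_k\|^2+\|w_k\|^2$. We first show that every solution of (4) with $\sum_k\gamma^{2k}\mathcal E_k<\infty$ satisfies

$$\sum_{k\ge0}\gamma^{2k}\mathcal E_k\le K\mathcal E_0,\qquad K=C\rho^{-3}.\tag{10}$$

Let $\tilde\zeta_k=\zeta_k$ for $k\ge1$ and $\tilde\zeta_k=0$ otherwise. Put $Z_k=\gamma^k\tilde\zeta_k$ and $\Psi=\sum_{k\ge1}\gamma^{2k}\psi(\zeta_k)$.

The map $T$ is nonexpansive and fixes $0$, so every argument of $T$ in round $k$ has norm at most $\|\zeta_k\|+\|w_k\|$. Also $\psi(T(y))\le\langle y-T(y),T(y)\rangle\le\|y\|^2/4$. Thus $\Psi$ is finite. Strong convexity gives $\Psi\ge\frac{\alpha\mu}2\|Z\|_2^2$.

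In round $k$, apply Lemma 4 with

$$a_k=\sum_jA_j\gamma^{j-|j|}\tilde\zeta_{k+j},\qquad b_k=\sum_jB_j\gamma^{j-|j|}\tilde\zeta_{k+j}.$$

By (8), Jensen's inequality and $\psi(0)=0$,

$$\gamma^{2k}\psi(a_k+s_tb_k)\le\sum_j(A_j+s_tB_j)\,\gamma^{-j-|j|}\,\gamma^{2(k+j)}\psi(\tilde\zeta_{k+j}).$$

Since $\gamma^{-j-|j|}\le1$, the sum over $k\ge0$ is at most $0.95\Psi$. Set $Y_k'=\gamma^k(\zeta_k,\zeta_{k+1},w_k,a_k,b_k)$. As $\gamma^{-2}\ge0.98$, inequality (5) gives

$$\sum_{k\ge0}q(Y_k')\le(0.95-\gamma^{-2})\tau\Psi\le-\frac{\tau\alpha\mu}{100}\|Z\|_2^2.\tag{11}$$

Define $\vartheta$ by $1-\vartheta=\gamma(1-\theta)$, so that $\vartheta\in[\theta/2,\theta]$. Let $W$ and $Y$ be as in Lemma 6, with $W_k=0$ for $k\le0$. For $k<0$ the first three entries of $Y_k$ vanish, so $q(Y_k)\le0$. Therefore

$$\sum_{k\ge0}q(Y_k)\ge\frac{\|W\|_2^2}{400\tau}.\tag{12}$$

Put $X^2=\|Z\|_2^2+\|W\|_2^2$ and $I_0=\|\zeta_0\|+\theta^{-1/2}\|w_0\|$. We compare $Y'$ and $Y$ in $\ell^2(k\ge0)$:

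- The first entries differ only by $\zeta_0$, at $k=0$.
- The second entries differ by at most $\eta\|Z\|_2$.
- By (4), $\gamma^kw_k-W_k=(1-\vartheta)^kw_0$.
- The last two entries differ by at most $C\eta\|Z\|_2$, because $1-\gamma^{-|j|}\le\eta|j|$ and $\sum_j|j|A_j<\infty$.

Hence $\|Y'-Y\|_2\le C(\eta X+I_0)$ and $\|Y\|_2\le CX$. The coefficients of $q$ are absolute constants, and $\rho\le\theta\le1/\tau$. Subtracting (11) from (12) therefore yields

$$\frac\rho{400}X^2\le C_1(\eta X+I_0)(X+I_0)$$

with an absolute constant $C_1$. Choose $\eta_0\le1/(800C_1)$. Then $X\le CI_0/\rho$. The left side of (10) is at most $C(X^2+I_0^2)$, and $I_0^2\le2\mathcal E_0/\rho$. This proves (10).

*Removing the summability assumption.* For $\lambda\in[0,1]$, replace $h$ by $\lambda h+\frac{1-\lambda}2\|\cdot\|^2$. This function is still $1$-smooth and $\alpha\mu$-strongly convex, so (10) applies with the same $K$. The map $T$ becomes $\lambda T$. Let $\Phi_\lambda$ be the resulting round map on states $U=(\zeta,w)$.

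Call $\lambda$ *good* if $\sum_k\gamma^{2k}\mathcal E_k<\infty$ for every initial state. The value $0$ is good, because then $\zeta_k=0$ for $k\ge1$ and $w_k=(1-\theta)^kw_0$.

Suppose that $\lambda$ is good, and put $V_k=\sum_{j\ge k}\gamma^{2j}\mathcal E_j$. Applying (10) from time $k$ gives $V_k\le K(V_k-V_{k+1})$. Hence $\gamma^{2k}\mathcal E_k\le K(1-1/K)^k\mathcal E_0$. There is thus an integer $k_0$, depending only on $K$, such that

$$\gamma^{k_0}\|\Phi_\lambda^{k_0}(U)\|\le\|U\|/4\qquad\text{for all }U.$$

Since $T$ is nonexpansive and fixes $0$, induction over the $k_0\tau$ steps gives

$$\|\Phi_{\lambda'}^{k_0}(U)-\Phi_\lambda^{k_0}(U)\|\le K'|\lambda'-\lambda|\,\|U\|,$$

with $K'$ independent of $\lambda$, $\lambda'$ and $U$. If $|\lambda'-\lambda|\le1/(4K'\gamma^{k_0})$, then $\gamma^{k_0}\|\Phi_{\lambda'}^{k_0}(U)\|\le\|U\|/2$ for all $U$, so $\lambda'$ is good.

Finitely many such steps reach $\lambda=1$, and (10) gives the stated bound on $E_k$. Within round $k$ we have $\|x(t)-\mathbf x^*\|\le\|\zeta_k\|+\|w_k\|$, so the whole sequence converges. ∎

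## Appendix C: Proof of Theorem 3

We identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. Let $R$ be multiplication by $e^{\mathrm i\pi/3}$. Each round of the cycle will follow four segments close to one side of a regular hexagon.

*Step 1: Four affine functions on the hexagon.* Let $z_j=e^{\mathrm i(2j-1)\pi/6}$, so that $z_1-z_0=\mathrm i$. On $\mathbb C$, use the affine coordinates $s=\operatorname{Im}z+\frac12$ and $r=1-\frac2{\sqrt3}\operatorname{Re}z$. Define $\lambda_p=\tilde\lambda_p-r/24$ for $p=1,\dots,4$, where the functions $\tilde\lambda_p$ and their values at the vertices are as follows.

| | $z_0$ | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5$ |
|---|---|---|---|---|---|---|
| $(s,r)$ | $(0,0)$ | $(1,0)$ | $(\frac32,1)$ | $(1,2)$ | $(0,2)$ | $(-\frac12,1)$ |
| $\tilde\lambda_1=-8s-4r$ | $0$ | $-8$ | $-16$ | $-16$ | $-8$ | $0$ |
| $\tilde\lambda_2=3r-6$ | $-6$ | $-6$ | $-3$ | $0$ | $0$ | $-3$ |
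| $\tilde\lambda_3=4s+2r-8$ | $-8$ | $-4$ | $0$ | $0$ | $-4$ | $-8$ |
| $\tilde\lambda_4=100(s-1)-50r$ | $-100$ | $0$ | $0$ | $-100$ | $-200$ | $-200$ |

The table shows that

$$\lambda_p(z_j)<0,\quad\text{except that }\lambda_1(z_0)=\lambda_4(z_1)=0.\tag{13}$$

Take the durations $(\ell_1,\dots,\ell_4)=(1,11,11,1)/24$, with partial sums $s_1=\frac1{24}$, $s_2=\frac12$, $s_3=\frac{23}{24}$. Put $K=\sqrt{17/69}$ and $(k_1,\dots,k_4)=K(-23,1,1,1)$. Then

$$\sum_p\ell_p\nabla\lambda_p=\frac{17}3\mathrm i,\qquad\sum_p\ell_pk_p=0,\qquad\sum_p\ell_pk_p^2=\frac{17}3.\tag{14}$$

The affine functions $\Lambda_p(s)=\lambda_p(z_0+s\mathrm i)+(k_p-K)K(1-s)$ are

$$-8s-\tfrac{136}{23}(1-s),\qquad-6,\qquad4s-8,\qquad100(s-1).$$

Their slopes increase strictly, and consecutive ones cross at $s_1,s_2,s_3$. Hence, for $l=1,2,3$,

$$\Lambda_p(s_l)<\Lambda_l(s_l)=\Lambda_{l+1}(s_l)\qquad(p\notin\{l,l+1\}).\tag{15}$$

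*Step 2: The path.* For small $\eta>0$, define

$$v_p=\Big(\mathrm i+\eta\big(\tfrac{17}3\mathrm i-\nabla\lambda_p\big),\ -\sqrt\eta\,k_p\Big),\qquad q_0=(z_0,0),\qquad q_p=q_{p-1}+\ell_pv_p.$$

By (14), $q_4=(z_1,0)=Rq_0$. For $l=1,2,3$,

$$q_l=\big(z_0+s_l\mathrm i+O(\eta),\ \sqrt\eta\,K(1-s_l)\big).$$

Also by (14),

$$\beta_0:=\sum_p\ell_p\|v_p\|^2=1+\tfrac{17}3\eta+O(\eta^2).$$

Since $\varepsilon>1$, we have $\beta_0<\varepsilon$ for small $\eta$. For $\beta$ near $\beta_0$, put

$$n_\beta=\sqrt{\beta(\varepsilon-\beta)},\qquad w_\beta=-(\beta\mathrm i,n_\beta).$$

Let $\Pi_\beta$ be the orthogonal projection onto the complex line through $w_\beta$. It commutes with $R$. From $\|w_\beta\|^2=\varepsilon\beta$ and $\mathrm iz_0=e^{\mathrm i\pi/3}=1-e^{-\mathrm i\pi/3}$, we obtain

$$\varepsilon\Pi_\beta q_0=(1-e^{-\mathrm i\pi/3})w_\beta.\tag{16}$$

*Step 3: Convex interpolation.* Put $g_p=-w_\beta-v_p$. Define affine functions $\mathcal L_p$ with gradients $g_p$ by

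$$\mathcal L_1(q_0)=0,\qquad\mathcal L_{l+1}(q_l)=\mathcal L_l(q_l)=:H_l\quad(l=1,2,3),\tag{17}$$

and set $H_0=0$. Then

$$\mathcal L_4(q_4)=\sum_p\ell_p\langle g_p,v_p\rangle=\beta-\beta_0.\tag{18}$$

We claim that, for $\beta=\beta_0$ and small $\eta$,

$$\mathcal L_p(R^jq_l)\le H_l\qquad(1\le p\le4,\ 0\le j\le5,\ 0\le l\le3).\tag{19}$$

We also claim that the only equalities are those in (17) and $\mathcal L_4(Rq_0)=0$.

At $\beta=\beta_0$ we have $g_p=(\eta\nabla\lambda_p+O(\eta^2),\ n_{\beta_0}+\sqrt\eta\,k_p)$. By (17) and the equalities in (15), it follows that on bounded sets

$$\mathcal L_p(z,y)=\eta\lambda_p(z)+(n_{\beta_0}+\sqrt\eta\,k_p)\operatorname{Re}y+O(\eta^2).$$

Apart from the stated equalities, the difference $\mathcal L_p(R^jq_l)-H_l$ falls into three cases:

- If $l=0$, it equals $\eta\lambda_p(z_j)+O(\eta^2)$, which is negative by (13).
- If $l\ge1$ and $j=0$, it equals $\eta(\Lambda_p(s_l)-\Lambda_l(s_l))+O(\eta^2)$, which is negative by (15).
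- If $l\ge1$ and $j\ne0$, it equals $\sqrt\eta\,n_{\beta_0}K(1-s_l)(\cos\frac{j\pi}3-1)+O(\eta)$. This is negative because $n_{\beta_0}\to\sqrt{\varepsilon-1}>0$.

This proves both claims. Fix such an $\eta$, and with it the points $q_l$.

*Step 4: Finite $\tau$ and strong convexity.* Choose positive integers $m_p$ with sum $\tau$ and $m_p/\tau\to\ell_p$. Put $\theta=\varepsilon/\tau$, $\nu=\tau^{-2}$ and $\varrho=1/(1+\nu)$. Now define

$$w=\frac{\varepsilon\Pi_\beta q_0}{1-(1-\theta)e^{-\mathrm i\pi/3}},\qquad g_p=-w-\frac{\tau(q_p-\varrho^{m_p}q_{p-1})}{\varrho+\dots+\varrho^{m_p}},\tag{20}$$

and redefine $\mathcal L_p$ and $H_l$ by (17) with these gradients.

By (16), as $\tau\to\infty$ all these quantities converge to those of Steps 2 and 3, uniformly for $\beta$ near $\beta_0$. They are continuous in $\beta$. By (18) and the intermediate value theorem, there are values $\beta_\tau\to\beta_0$ for which $\mathcal L_4(q_4)=0$ exactly. The finitely many strict inequalities persist, so (19) holds at $\beta=\beta_\tau$ for all large $\tau$.

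Define

$$\psi_0(x)=\max_{p,j}\mathcal L_p(R^jx),\qquad\psi=\frac1\tau\psi_0+\frac\nu2\|\cdot\|^2.$$

Both functions are convex and $R$-invariant. By (19), $\psi_0$ agrees with its minorant $\mathcal L_p$ at $q_{p-1}$ and at $q_p$. Therefore $g_p\in\partial\psi_0$ on the whole segment between them.

By (20), $m_p$ applications of $\xi\mapsto\varrho(\xi-(w+g_p)/\tau)$ carry $q_{p-1}$ to $q_p$. Successive increments are positive multiples of each other, so all iterates lie on that segment. Each application is therefore exactly the step $\xi\mapsto\operatorname{prox}_\psi(\xi-w/\tau)$. Thus $\tau$ such steps carry $q_0$ to $Rq_0$.

Write $\Pi=\Pi_{\beta_\tau}$. By $R$-invariance and the first formula in (20), the sequences $\zeta_k=R^kq_0$ and $w_k=R^kw$, $k\in\mathbb Z$, solve (4) with $T=\operatorname{prox}_\psi$ and with $\Pi$ in place of $P$.

*Step 5: Two clients.* Let $f_1$ be $L$ times the Moreau envelope of $\psi$. It is $L$-smooth and $L/(\tau^2+1)$-strongly convex, and $x-\nabla f_1(x)/L=\operatorname{prox}_\psi(x)$. Let $U=\mathbf I-2\Pi$, which is an orthogonal reflection, and put $f_2=f_1\circ U$. Both losses are minimized at $0$ by $R$-invariance.

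Give client 1 the trajectory of Step 4, and give client 2 its image under $U$. Their corrections sum to zero because $Uw_k=-w_k$. Subtracting the average from a pair $(\zeta,U\zeta)$ leaves $(\Pi\zeta,-\Pi\zeta)$. The pair therefore solves (4), and hence (1), with $\alpha=1/L$. By Lemma 1, it is a run of FedCET after linear terms are added to the losses.

This run has period $6\tau$. At time $k\tau$, the average model is $R^k(\mathbf I-\Pi)q_0$, which is also the component of each local model in the kernel of $\Pi$. Its squared norm is $1-\beta_\tau/\varepsilon>0$, and it rotates by $\pi/3$ in every round. Hence neither the local models nor their average converges. ∎
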